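\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}

\title{Noise-Induced Stabilization of\\ Directed Formations in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns agents in the plane that must reach prescribed mutual distances, each knowing only the relative positions of the agents it follows and its own target distances. When the sensing graph has directed cycles, smooth deterministic feedback is known to meet an obstruction already with four agents. We show that noise removes it. We give one explicit, memoryless, time-invariant stochastic law, which requires distinct identifiers for the agents but no knowledge of the graph. For every persistent graph and every generic target, it makes the set of configurations with the prescribed distances asymptotically stable in probability. If the graph is also strongly connected, the agents converge to such a configuration almost surely, at a polynomial rate, from every initial condition. For the other persistent graphs we determine exactly when this global conclusion holds. The proof rests on a general result: driftless noise, with each channel reading only its own error, stabilizes every zero of a system of equations at which the leading principal minors of the Jacobian are nonzero, whatever their signs and sizes. We also treat strongly connected formations among obstacles, and generic solvable systems of equations on a torus.
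\end{abstract}

\section{Introduction}

A basic task in multi-agent control is to bring a team into a formation that is specified by distances between its members. In a \emph{directed} formation, a distance may be monitored by only one of the two agents involved. The standard class of sensing graphs for this task is that of \emph{persistent} graphs \cite{hendrickx}. For undirected graphs, a gradient law stabilizes infinitesimally rigid formations locally \cite{krick}. Convergence from almost every initial condition is known in special cases, such as the directed triangle \cite{cao} and undirected triangulated formations \cite{cbb}. For directed graphs with cycles, the general results that we know of are local, and their gains are computed centrally from the whole target shape \cite{yu,summers}. There is a reason for this. Belabbas \cite{belabbas} showed that, for a graph with four agents and two directed cycles, smooth deterministic decentralized laws cannot robustly achieve global stabilization for all targets, even if a null set of initial conditions is discarded.

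Elamvazhuthi \cite{source} recently used state-dependent noise to overcome the topological obstruction to global stabilization of one fully actuated system. There a deterministic drift provides local stability, and the noise brings the state near the target. We ask whether noise can also overcome an obstruction caused by a lack of information. The difficulty is that the agents do not know which drift would be locally stabilizing, so the noise has to do the local work as well. We prove that a single law stabilizes every generic persistent formation in the plane locally, and does so from every initial condition when the graph is strongly connected (Theorem~\ref{thm:main}). To our knowledge, no earlier law gives global convergence for this class of graphs. Noise with a cooling schedule was tried in formation control as a heuristic in \cite{chen}.

The construction has two parts. i) Near the target we start from the classical fact that the scalar It\^o equation $dz=\sigma z\,dW$ is stable for either sign of $\sigma$ \cite{khasminskii,mao}. We give each edge a slightly different power of its error as noise amplitude, so that the edges act on different time scales. The outcome, Theorem~\ref{thm:local}, is a stochastic counterpart of the Fisher--Fuller theorem \cite{fisher}, whose principal minor condition also underlies \cite{yu,summers}. In that theorem the signs and sizes of the gains depend on the matrix. Here they do not, and there is no adaptive state as in \cite{nussbaum}. ii) Away from the target, an agent with a nonzero error moves randomly, and thereby sets in motion the agents that follow it. This idea is familiar from decentralized constraint satisfaction \cite{duffy}. As in \cite{source,khasminskii}, local stability and recurrence then give stability in the large.

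\section{Directed Formations}

Consider $n\ge2$ agents with positions $x=(x_1,\dots,x_n)\in\R^{2n}$, and a directed graph $\cG$ without loops on $\{1,\dots,n\}$. An edge $(i,j)$ means that agent $i$ follows agent $j$, and $\cN_i$ is the set of agents that $i$ follows. A target configuration $x^\star$ determines distances $d_{ij}=|x_j^\star-x_i^\star|>0$ and the target set
\[
Z=\{x\in\R^{2n}: |x_j-x_i|=d_{ij}\text{ for every edge }(i,j)\}.
\]
If the target is globally rigid, $Z$ consists of the congruent copies of $x^\star$. In general it contains other shapes with the same edge lengths as well.

A \emph{decentralized law} is a system
\begin{equation}\label{eq:sde}
dX_i=u_i\,dt+a_i\,dW_i,\qquad i=1,\dots,n,
\end{equation}
in which the $W_i$ are independent vector Brownian motions, and $u_i$, $a_i$ are functions of $(X_j-X_i,d_{ij})_{j\in\cN_i}$ alone. We use It\^o integrals. For smooth laws the Stratonovich convention of \cite{source} gives the same class: $W_i$ moves only agent $i$, so the correction term is a function of the data of agent $i$. We write $\PP_x$ for the law of the solution started at $x$, and $\cL$ for its generator.

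\begin{definition}[Asymptotic stability in probability]
The set $Z$ is \emph{asymptotically stable in probability} if, for each $\varepsilon>0$,
\[
\PP_x\Big\{\sup_{t\ge0}\dist(X(t),Z)\le\varepsilon\text{ and }X(t)\text{ converges to a point of }Z\Big\}\to1
\quad\text{as }\dist(x,Z)\to0.
\]
\end{definition}

\begin{definition}[Asymptotic stability in the large]
The set $Z$ is \emph{asymptotically stable in the large} if it is asymptotically stable in probability and, for every $x$, the solution converges $\PP_x$-almost surely to a point of $Z$.
\end{definition}

We need a few notions from planar rigidity theory \cite{whiteley}. Let $\ell_{ij}(x)=|x_j-x_i|^2$. A set of edges is \emph{independent} if the differentials $d\ell_{ij}$ are linearly independent at some configuration. The independent sets form a matroid, and an independent set has at most $2s-3$ edges among any $s\ge2$ agents. A set of edges is \emph{rigid} if it contains an independent set of size $2n-3$.

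\begin{assumption}\label{as:graph}
Each agent $i$ has selected a subset $\cN_i'\subset\cN_i$ with at most two elements. The edges $(i,j)$ with $j\in\cN_i'$, called \emph{primary}, form a rigid set.
\end{assumption}

By the characterization in \cite{hendrickx}, $\cG$ is persistent if and only if Assumption~\ref{as:graph} holds for every selection with $|\cN_i'|=\min(2,|\cN_i|)$. On a persistent graph the agents can therefore make their selections independently and arbitrarily.

A set $S$ of agents is \emph{closed} if $\cN_i\subset S$ for all $i\in S$. Such a set receives no information from the other agents. We call the target \emph{completable} if, for each closed $S$, every placement of $S$ that satisfies the constraints of its members extends to a point of $Z$. If $\cG$ is strongly connected, it has no nonempty proper closed set, and every target is completable.

\begin{problem}\label{prob}
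Find a decentralized law, designed without knowledge of the graph or of the target, for which $Z$ is asymptotically stable in the large.
\end{problem}

\section{Analysis}

Fix $\kappa\ge1$ and put
\[
p(\nu)=\kappa(2-10^{-\nu})\quad(\nu=1,2,\dots),\qquad \gamma=\frac{0.9}{4\kappa-2}.
\]
Agent $i$ gives its primary edges distinct labels $\nu_{ij}\in\{2i-1,2i\}$. For each edge define the error and the line-of-sight vector
\[
e_{ij}=\frac{|x_j-x_i|^2-d_{ij}^2}{|x_j-x_i|^2+d_{ij}^2},\qquad
v_{ij}=\frac{x_j-x_i}{(|x_j-x_i|^2+d_{ij}^2)^{1/2}} .
\]
Our law is
\begin{equation}\label{eq:law}
dX_i=\sum_{j\in\cN_i'}|e_{ij}|^{p(\nu_{ij})}\,v_{ij}\,dW_{ij}
+\sum_{j\in\cN_i}\Big(|e_{ij}|^{2\kappa}\,dB_{ij}+|e_{ij}|^{4\kappa}(X_j-X_i)\,dt\Big),
\end{equation}
where the $W_{ij}$ are scalar and the $B_{ij}$ are planar Brownian motions, all independent. The coefficients are globally Lipschitz, so solutions exist for all time and are unique. No common reference frame is needed. With $\kappa=1$ the coefficients are $C^1$ and do not depend on $n$. With $\kappa=2\cdot10^{2n}$ all exponents are even integers, and the coefficients are real analytic.

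The following theorem is our answer to Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:graph} hold. There is a nonzero polynomial $P$ on $\R^{2n}$ such that the following statements hold for \eqref{eq:law} whenever $P(x^\star)\ne0$.
\begin{enumerate}
\item[(a)] $Z$ is asymptotically stable in probability.
\item[(b)] $Z$ is asymptotically stable in the large if and only if the target is completable. In particular, this holds if $\cG$ is strongly connected.
\item[(c)] If the target is completable, then from every initial condition, almost surely, $e_{ij}(X(t))=O(t^{-\gamma})$ for all edges.
\end{enumerate}
\end{theorem}

We first prove a local stability theorem that is not specific to formations. We then check its hypothesis, and finally turn to recurrence.

\subsection{Local stability without knowledge of signs}

\begin{theorem}\label{thm:local}
Let $e_1,\dots,e_m$ be smooth functions and $A_1,\dots,A_m$ smooth vector fields near a point $\bar x\in\R^N$ with $e(\bar x)=0$. Suppose that all leading principal minors of the matrix $J_{kl}=A_le_k$ are nonzero at $\bar x$. Let $\nu_1<\dots<\nu_m$ be positive integers, and consider
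\[
dX=\sum_{k=1}^m|e_k(X)|^{p(\nu_k)}A_k(X)\,dW_k+a(X)\,dB+u(X)\,dt,
\]
where the Brownian motions are independent, and $a,u$ are Lipschitz and satisfy
\begin{equation}\label{eq:rem}
|u|+|a|^2\le C\sum_{k=1}^m|e_k|^{2p(\nu_k+1)}\qquad\text{near }\bar x.
\end{equation}
Let $O$ be a sufficiently small ball centered at $\bar x$. Then, with $\PP_x$-probability tending to one as $x\to\bar x$, the solution stays in $O$, converges to a zero of $e$, and satisfies $|e(X(t))|=O(t^{-\gamma})$.
\end{theorem}

\begin{proof}
Write $g_k=10^{-\nu_k}$, $p_k=p(\nu_k)$ and $p_k'=p(\nu_k+1)$. Then
\[
g_1\le0.1,\qquad g_{k+1}\le g_k/10,\qquad 2p_k'\ge2p_k+1.8g_k,\qquad p_{k+1}\ge p_k'.
\]

\emph{Step 1: The Lyapunov function.}
By the assumption on the minors, near $\bar x$ there is a smooth factorization $J=\mathsf L\mathsf U$, with $\mathsf L$ unit lower triangular and $\mathsf U$ invertible and upper triangular. Put $z(x)=\mathsf L(x)^{-1}e(x)$, and let $b_i$ be the $i$th column of $\mathsf U$. Then
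\begin{equation}\label{eq:tri}
e_i=z_i+O\Big(\sum_{l<i}|z_l|\Big),\qquad A_iz=b_i+O(|z|).
\end{equation}
The entries of $b_i$ with index greater than $i$ vanish, and its $i$th entry is bounded away from zero. Define
\[
\alpha_j=0.9+0.8g_j,\qquad
\beta_{jl}=\begin{cases}1+0.9g_l,&l<j,\\ 1,&l=j,\\ 1+0.6g_j,&l>j,\end{cases}\qquad
q_j=2p_j+\alpha_j-2,
\]
and
\[
r_j=\Big(\sum_{l=1}^m|z_l|^{2\beta_{jl}}\Big)^{1/2},\qquad
\Phi_j=r_j^{\alpha_j},\qquad \Phi=\sum_{j=1}^m\Phi_j,\qquad
G=\max_l|z_l|^{q_l}.
\]
The function $\Phi$ is $C^2$ on $\R^m\setminus\{0\}$, and $c|z|^{0.98}\le\Phi\le C|z|^{0.9}$ for $|z|\le1$. We will show that $V(x)=\Phi(z(x))$ satisfies
\begin{equation}\label{eq:lyap}
\cL V\le-cG\qquad\text{near }\bar x,\text{ wherever }z\ne0.
\end{equation}
Throughout, $c$ and $C$ are positive constants, and $o(\cdot)$ refers to $z\to0$, uniformly for $x$ near $\bar x$.

The numbers $q_j=4\kappa-1.1-(2\kappa-0.8)g_j$ increase strictly with $j$. The exponents also satisfy
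\begin{align}
\beta_{ji}(2-\alpha_j)&<2-\alpha_i &&(j<i),\label{I1}\\
\beta_{ji}\alpha_j&>\alpha_i &&(j>i),\label{I2}\\
\beta_{jl}(2-\alpha_j)&<2-\alpha_l+1.8g_l &&(\text{all }j,l),\label{I3}\\
\beta_{il}\,q_i&>q_l &&(l\ne i).\label{I4}
\end{align}
For \eqref{I1}, note that $0.6g_j(2-\alpha_j)<0.66g_j$, while $\alpha_j-\alpha_i\ge0.72g_j$. The left side of \eqref{I2} exceeds $0.9+0.81g_i$. Inequality \eqref{I3} follows from \eqref{I1} if $j<l$ and is trivial if $j=l$. If $j>l$, its left side is below $1.1+0.99g_l$ and its right side equals $1.1+g_l$. Finally, \eqref{I4} is clear for $l<i$. For $l>i$ we have $q_l-q_i<(2\kappa-0.8)g_i<0.6q_ig_i$, because $q_i\ge3.8\kappa-1.02$.

\emph{Step 2: Negligible terms.}
For $0<|z|\le1$ we have $|z_l|^{\beta_{jl}}\le r_j\le1$. Hence $|\partial_l r_j^2|\le Cr_j^{2-1/\beta_{jl}}$ and $|\partial_l^2r_j^2|\le Cr_j^{2-2/\beta_{jl}}$, which gives
\begin{equation}\label{eq:der}
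|\partial_l\Phi_j|\le Cr_j^{\alpha_j-1},\qquad
|\partial_l\partial_h\Phi_j|\le Cr_j^{\alpha_j-1/\beta_{jl}-1/\beta_{jh}}\le Cr_j^{\alpha_j-2}.
\end{equation}
Put $M=\sum_jr_j^{\alpha_j-2}$, so that $|\nabla\Phi|+|\nabla^2\Phi|\le CM$. For every $l$,
\begin{equation}\label{eq:small}
|z_l|^{2p_l'}M=o(G),\qquad |z_l|^{2p_l}\big(|z|M+|\nabla\Phi|\big)=o(G).
\end{equation}
The first estimate holds because $r_j\ge|z_l|^{\beta_{jl}}$ and, by \eqref{I3}, $2p_l'-\beta_{jl}(2-\alpha_j)>q_l$. For the second, $r_j\ge c|z|^{1.09}$ gives $|z|M+|\nabla\Phi|\le C|z|^{-0.2}$, while $|z_l|^{2p_l}=|z_l|^{q_l}|z_l|^{2-\alpha_l}\le G|z|$.

By \eqref{eq:rem} and \eqref{eq:tri},
\begin{equation}\label{eq:amp}
|e_i|^{2p_i}\le C|z_i|^{2p_i}+C\sum_{l<i}|z_l|^{2p_l'},\qquad
|u|+|a|^2\le C\sum_l|z_l|^{2p_l'}.
\end{equation}
By the chain rule and \eqref{eq:tri},
\[
\nabla^2V(A_i,A_i)=\nabla^2\Phi(b_i,b_i)+O(|z|M+|\nabla\Phi|).
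\]
The terms of $\cL V$ that involve $u$ and $a$ are $O((|u|+|a|^2)M)$. Therefore \eqref{eq:small} and \eqref{eq:amp} yield
\begin{equation}\label{eq:gen}
\cL V=\frac12\sum_{i,j}|e_i|^{2p_i}H_{ij}+o(G),\qquad H_{ij}=\nabla^2\Phi_j(b_i,b_i).
\end{equation}

\emph{Step 3: The sign of the generator.}
We claim that the positive part of each term in the sum is $o(G)$. By \eqref{eq:amp} and the first estimate in \eqref{eq:small}, it is enough to show that $|z_i|^{2p_i}H_{ij}^+=o(G)$. We may assume $z_i\neq0$.

If $j<i$, then $|H_{ij}|\le Cr_j^{\alpha_j-2}\le C|z_i|^{-\beta_{ji}(2-\alpha_j)}$. By \eqref{I1}, $|z_i|^{2p_i}|H_{ij}|=o(|z_i|^{q_i})$.

If $j>i$, then $H_{ij}$ involves only derivatives with indices $l\le i$, and for these $\beta_{jl}\ge\beta_{ji}$. By \eqref{eq:der},
\[
|H_{ij}|\le Cr_j^{\alpha_j-2/\beta_{ji}}\le C|z_i|^{\beta_{ji}\alpha_j-2},
\]
and the same conclusion follows from \eqref{I2}.

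Let $j=i$, and suppose first that $r_i^2\le1.01z_i^2$. Since $2-\alpha_i\ge1.02$,
\[
\partial_i^2\Phi_i=\alpha_ir_i^{\alpha_i-4}\big(r_i^2-(2-\alpha_i)z_i^2\big)\le-c\,r_i^{\alpha_i-2}.
\]
All other second derivatives of $\Phi_i$ are $o(r_i^{\alpha_i-2})$ by \eqref{eq:der}, because $\beta_{il}>1$ for $l\neq i$. Thus, for small $z$,
\begin{equation}\label{eq:concave}
r_i^2\le1.01z_i^2\quad\Longrightarrow\quad H_{ii}\le-c|z_i|^{\alpha_i-2}.
\end{equation}
If instead $r_i^2>1.01z_i^2$, then $|z_i|\le C|z_l|^{\beta_{il}}$ for some $l\ne i$. By \eqref{I4},
\[
|z_i|^{2p_i}|H_{ii}|\le C|z_i|^{q_i}\le C|z_l|^{\beta_{il}q_i}=o(G).
\]
This proves the claim.

Now choose $i$ with $|z_i|^{q_i}=G$, so that $|z_l|\le|z_i|^{q_i/q_l}$ for all $l$. For $l<i$ this gives $|z_l|=o(|z_i|)$, and hence $|e_i|\ge|z_i|/2$ for small $z$. By \eqref{I4} it also gives $|z_l|^{\beta_{il}}=o(|z_i|)$ for every $l\ne i$, so \eqref{eq:concave} applies. Consequently $|e_i|^{2p_i}H_{ii}\le-cG$. Together with the claim and \eqref{eq:gen}, this proves \eqref{eq:lyap}.

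\emph{Step 4: Convergence.}
Take $O$ so small that the preceding estimates hold on its closure, and let $\tau$ be the exit time from $O$. The zeros of $e$ in $O$ are equilibria. Apply It\^o's formula until $|z|$ reaches $\varepsilon$, and let $\varepsilon\to0$ using Fatou's lemma. This shows that
\[
V(X(t\wedge\tau))+c\int_0^{t\wedge\tau}G\,ds
\]
is a supermartingale. In particular $\EE_x\int_0^\tau G\,ds\le CV(x)$. By \eqref{eq:amp}, the drift of $X$ and the squares of its noise coefficients are at most $CG$. So the drift part of $X(t\wedge\tau)$ has expected total variation at most $CV(x)$, and the martingale part has expected quadratic variation at most $CV(x)$. It follows that $X(t\wedge\tau)$ converges almost surely. The inequalities of Doob and Markov give $\PP_x\{\tau<\infty\}\to0$ as $x\to\bar x$. On $\{\tau=\infty\}$ the limit is a zero of $e$, since $\int_0^\infty G\,ds<\infty$.

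For the rate, note that $G\ge c|z|^{4\kappa-1.1}\ge cV^{1+1/\gamma}$. The process $Y_t=V(X(t))\mathbf 1_{\{t<\tau\}}$ is a nonnegative supermartingale. By Jensen's inequality, $y(t)=\EE_xY_t$ satisfies $y(t)\le y(s)-c\int_s^ty^{1+1/\gamma}$ for $s<t$. Hence $y(t)\le Ct^{-\gamma}$, and the maximal inequality gives
\[
\PP_x\Big\{\sup_{t\ge2^k}Y_t>2^{-0.98\gamma k}\Big\}\le C2^{-0.02\gamma k}.
\]
Since $V\ge c|e|^{0.98}$, the Borel--Cantelli lemma completes the proof.
\end{proof}

Noise is essential in Theorem~\ref{thm:local}. Suppose that $f$ is locally Lipschitz and that the origin is asymptotically stable for $\dot x=f(Jx)$ in $\R^m$. The index of this equilibrium is then $(-1)^m$ \cite{krasnoselskii}. It also equals the index of $f$ times the sign of $\det J$. So no such $f$, even a centralized one, stabilizes both $J=\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ and $J=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$.

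\subsection{Principal minors of a formation}

For an edge $k$ with tail $t(k)$ and head $h(k)$, put $y_k=x_{h(k)}-x_{t(k)}$. Define
\[
c_{kl}=\mathbf 1_{\{t(l)=t(k)\}}-\mathbf 1_{\{t(l)=h(k)\}},\qquad J^0_{kl}(x)=c_{kl}\;y_k\cdot y_l .
\]
If agent $t(l)$ alone moves, with velocity $y_l$, then $\ell_k$ changes at the rate $-2J^0_{kl}$. The next lemma is related to the principal minor results of \cite{yu,summers}. It is the version needed for motion along lines of sight, with the edges in any order.

\begin{lemma}\label{lem:minors}
Let $\cB$ be an independent set of $2n-3$ edges, at most two of which leave each agent, and let $\ell_\cB=(\ell_k)_{k\in\cB}$. There is a nonzero polynomial $P_0$ with the following property. If $P_0(x^\star)\ne0$ and $\ell_\cB(x)=\ell_\cB(x^\star)$, then all principal minors of $(J^0_{kl}(x))_{k,l\in\cB}$ are nonzero.
\end{lemma}

\begin{proof}
Let $\theta_k$ be the angle of $y_k$. Dividing row $k$ and column $k$ of $J^0$ by $|y_k|$, for each $k$, gives the matrix
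\[
K(\theta)_{kl}=c_{kl}\cos(\theta_k-\theta_l).
\]
We first regard the angles as independent variables, and choose them using the decomposition of $\cB$ into two branchings \cite{frank}. Add a root, and add arcs from the agents to the root until exactly two arcs leave each agent. Of the $2s$ arcs that start in a set of $s\ge1$ agents, at most $2s-2$ end in that set. Edmonds' theorem \cite{edmonds} states that if at least two arcs leave every nonempty vertex set not containing the root, then there are two arc-disjoint spanning trees directed toward the root. Each tree has $n$ arcs, so together they use all the arcs.

Set $\theta_k=0$ on the first tree and $\theta_k=\pi/2$ on the second. Then $K_{kk}=1$. For $k\ne l$, the entry $K_{kl}$ is nonzero only when $l$ is the successor of $k$ in the same tree. After reordering the edges, $K$ is unit triangular, and all its principal minors equal one. Thus every principal minor of $K(\theta)$ is a nonzero trigonometric polynomial.

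Rotating all velocities by a right angle turns each $d\ell_k$ into a nonzero multiple of $d\theta_k$. This is the usual correspondence between rigidity and parallel drawings \cite{whiteley}. Since $\cB$ is independent, the angle vectors of actual configurations fill a set with nonempty interior. Hence the product $\Delta(x)$ of the principal minors of $J^0(x)$ is a nonzero polynomial.

Both $\Delta$ and $\ell_\cB$ are invariant under rigid motions. Every orbit meets the subspace $\Pi=\{x_1=0,\ x_2\in\R\times\{0\}\}$, which has dimension $2n-3$. So $\Delta$ does not vanish identically on $\Pi$, and
\[
\ell_\cB(\{\Delta=0\})=\ell_\cB(\{\Delta=0\}\cap\Pi)
\]
is a semialgebraic set of dimension at most $2n-4$. It lies in the zero set of a nonzero polynomial $Q$ on $\R^{2n-3}$. Take $P_0=Q\circ\ell_\cB$, which is nonzero because the image of $\ell_\cB$ has nonempty interior.
\end{proof}

\subsection{Accessibility}

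Consider any equation $dX=b(X)\,dt+\sigma(X)\,dW$ in $\R^N$ with Lipschitz coefficients. Write $x\leadsto x'$ if every neighborhood of $x'$ is hit with positive $\PP_x$-probability. For fixed $x$, the set of such $x'$ is closed. The probability of hitting an open set is lower semicontinuous in the initial condition, so the strong Markov property shows that $\leadsto$ is transitive. Call a segment $[x,x']$ \emph{free} if there is a bounded Borel function $\psi$ with $\sigma\psi=x'-x$ on a neighborhood of the segment.

\begin{lemma}\label{lem:access}
\begin{enumerate}
\item[(a)] If $[x,x']$ is free, then $x\leadsto x'$.
\item[(b)] Let $\Omega$ be a connected, relatively open subset of an affine subspace. Let $\Sigma$ be a finite union of closed smooth hypersurfaces of $\Omega$, whose pairwise intersections are submanifolds of codimension at least two. Suppose that every segment in $\Omega\setminus\Sigma$ is free, and that $\Sigma$ is crossed transversally by free segments at a dense set of its points. Then $x\leadsto x'$ for all $x\in\Omega\setminus\Sigma$ and $x'\in\overline\Omega$.
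\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may take the neighborhood to be bounded. By Girsanov's theorem, adding the drift $\sigma\psi/T$ on $[0,T]$ gives an equivalent law. Under this law, until the process leaves the neighborhood, $X(t)-x-(t/T)(x'-x)$ is the sum of a time integral and a stochastic integral with bounded integrands. Their suprema over $[0,T]$ tend to zero in probability as $T\to0$. For small $T$ the process therefore follows the segment closely with positive probability.

(b) Removing the pairwise intersections leaves $\Omega$ connected. So any two components of $\Omega\setminus\Sigma$ are joined by a finite chain of components, in which consecutive members lie on the two sides of a piece of one hypersurface. By (a) we can move within each component and cross from each to the next. Finally, $\Omega\setminus\Sigma$ is dense in $\overline\Omega$.
\end{proof}

\subsection{Stability of the formation}

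\begin{proof}[Proof of Theorem~\ref{thm:main}]
Go through the primary edges in increasing order of their labels, and keep an edge if it is independent of those already kept. By Assumption~\ref{as:graph}, the resulting set $\cB$ has $2n-3$ edges, at most two of which leave each agent. This set is used only in the analysis. Let $P$ be the product of the polynomial $P_0$ of Lemma~\ref{lem:minors}, of the $\ell_{ij}$ with $i<j$, and of their pairwise differences. Thus $P(x^\star)\neq0$ also implies that distinct pairs of agents have distinct positive target distances.

\emph{Local stability.}
Fix $\bar x\in Z$. We apply Theorem~\ref{thm:local} to the errors $e_k$, $k\in\cB$, ordered by label, with $A_k$ the vector field that moves agent $t(k)$ with velocity $v_k$. The matrix $(A_le_k)$ is obtained from $J^0$ by multiplying rows and columns by nonzero numbers. Its principal minors at $\bar x$ are therefore nonzero by Lemma~\ref{lem:minors}.

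It remains to check \eqref{eq:rem} for the other terms of \eqref{eq:law}. Let $f\notin\cB$ be a primary edge, and let $\cB_f$ consist of the edges of $\cB$ with smaller labels. The differentials indexed by $\cB_f\cup\{f\}$ are dependent everywhere, and those indexed by $\cB_f$ are independent near $\bar x$. So $e_f$ is locally constant on the submanifold $\{e_k=0,\ k\in\cB_f\}$, and it vanishes at $\bar x$. It follows that $|e_f|\le C\sum_{k\in\cB_f}|e_k|$ near $\bar x$, and hence
\[
|e_f|^{2p(\nu_f)}\le C\sum_{k\in\cB_f}|e_k|^{2p(\nu_k+1)}.
\]
Since $\cB$ has the largest possible size, the same argument gives $|e_f|\le C\sum_{k\in\cB}|e_k|$ for every edge $f$ of $\cG$. As $4\kappa>2p(\nu)$ for all $\nu$, the second sum in \eqref{eq:law} satisfies \eqref{eq:rem} as well.

Thus Theorem~\ref{thm:local} applies at every point of $Z$, and its conclusion covers the errors of all edges. The law is invariant under translations, and $Z$ is compact modulo translations because a rigid graph is connected. This proves (a).

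\emph{Necessity of completability.}
Suppose that a closed set $S$ has a placement that satisfies its constraints and does not extend to a point of $Z$. The equations for the agents in $S$ form an autonomous system, and this placement is an equilibrium of it. A solution that starts there cannot converge to a point of $Z$. From now on we assume that the target is completable.

\emph{Recurrence.}
Call two minus the number of edges of $\cB$ leaving an agent its deficit. The deficits are nonnegative and sum to three. In a nonempty closed set $S$ they sum to at least two, because at most $2|S|-2$ edges of $\cB$ lie in $S$. Hence there are no two disjoint nonempty closed sets.

Let $\Lambda$ be the Laplacian of $\cG$, given by $(\Lambda\xi)_i=\sum_{j\in\cN_i}(\xi_i-\xi_j)$. Then $-\Lambda$ generates a Markov chain with a single closed class. So zero is a simple eigenvalue of $\Lambda$, and all other eigenvalues have positive real part. The noise in \eqref{eq:law} is bounded. The drift is $-(\Lambda\otimes I_2)x$ plus a bounded term, since $1-|e_{ij}|^{4\kappa}=O(|x_j-x_i|^{-2})$ at large distances. Consequently there is a positive definite quadratic form $F$ on the configurations modulo translations with $\cL F\le-cF+C$. By Dynkin's formula, every solution almost surely hits the set $\mathcal K=\{F\le(C+1)/c\}$, which is compact modulo translations.

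\emph{Accessibility of $Z$.}
Call an agent $i$ \emph{active} if $e_{ij}\ne0$ for some $j\in\cN_i$. Because of the terms $dB_{ij}$, a segment is free if every agent that moves along it is active at all of its points.

Fix $x\notin Z$. Let $S$ be the set of inactive agents from which no directed path leads to an active agent. It is closed, and its constraints are satisfied. So there is $x'\in Z$ that agrees with $x$ on $S$. We show that $x\leadsto x'$, working in the affine subspace in which the agents of $S$ are fixed.

If some agent outside $S$ is inactive, there is an edge $(i,j)$ with $i\notin S$ inactive and $j$ active. A short move of $j$ along the line through $x_i$ and $x_j$ makes $i$ active, and keeps all active agents active. Repeating this, we make every agent outside $S$ active. After one more short move we reach a point $\hat x$ that lies on none of the hypersurfaces
\[
\Sigma_{\{i,j\}}=\{e_{ij}=0\},\qquad (i,j)\text{ an edge},\ i\notin S.
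\]
Off these hypersurfaces, all agents outside $S$ are active. Two distinct ones meet in codimension two, if at all. Indeed, they are transversal if one pair contains an agent outside $S$ that is not in the other pair. Otherwise they confine a single agent to two fixed circles of different radii.

Suppose that one of $i,j$ lies outside $S$ and follows a third agent. It is then active at each point of $\Sigma_{\{i,j\}}$ that lies on no other hypersurface. By moving along the line through $x_i$ and $x_j$, it provides a free transversal crossing. This argument fails only in two cases:
\begin{enumerate}
\item[i)] $\cN_i=\{j\}$ and $j\in S$;
\item[ii)] $\cN_i=\{j\}$, $\cN_j=\{i\}$, and $j\notin S$.
\end{enumerate}
The hypersurfaces of these two kinds involve disjoint sets of agents outside $S$. Each of them has two connected sides, and lies in the closure of both. Let $\Omega$ be the set of configurations on the same side as $\hat x$ of each of these hypersurfaces. It is a product of connected open sets, and $x'\in\overline\Omega$. Lemma~\ref{lem:access}(b), applied to the remaining hypersurfaces, gives $\hat x\leadsto x'$.

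\emph{Almost sure convergence.}
Let $\mathcal C$ be the event that $X(t)$ converges to a point of $Z$ with all errors $O(t^{-\gamma})$, and let $\pi(x)=\PP_x(\mathcal C)$. By Theorem~\ref{thm:local}, each point of $Z$ is the center of a closed ball on which $\pi\ge1/2$. By accessibility, lower semicontinuity of hitting probabilities and the strong Markov property, $\pi$ is bounded away from zero near every point. Hence $\inf_{\mathcal K}\pi>0$, and recurrence gives $\inf_{\R^{2n}}\pi>0$. The event $\mathcal C$ is invariant under time shifts. So, by L\'evy's zero-one law,
\[
\pi(X(t))=\PP_x\big(\mathcal C\mid X(s),\,s\le t\big)\longrightarrow\mathbf 1_{\mathcal C}\qquad\text{almost surely}.
\]
Therefore $\pi\equiv1$, which proves (b) and (c).
\end{proof}

\paragraph{Extension to domains with obstacles}
The same law can be used in the setting of \cite{source}. Let $\Gamma\subset\R^2$ be bounded, open and connected, with smooth boundary, and reflect each agent normally at $\partial\Gamma$. We assume that obstacles do not block the measurements. The reflected equation in $\overline\Gamma^{\,n}$ has a unique solution, which is strong Markov and depends continuously on its initial condition. Moreover, a reflected path is a continuous function of the driving path \cite{lions,saisho}.

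\begin{theorem}\label{thm:domain}
Let Assumption~\ref{as:graph} hold, with $n\ge3$ and $\cG$ strongly connected. Suppose that $P(x^\star)\ne0$ and $Z\cap\Gamma^n\ne\emptyset$. Then, for the reflected version of \eqref{eq:law}, all errors tend to zero almost surely from every initial condition in $\overline\Gamma^{\,n}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:local} applies unchanged at points of $Z\cap\Gamma^n$. Lemma~\ref{lem:access} remains valid for segments in $\overline\Gamma^{\,n}$, by continuity of the reflection map. Let $x\notin Z$. In the accessibility argument $S$ is empty, and cases i) and ii) do not occur. We activate the agents as before, first moving any active agent on $\partial\Gamma$ a short way along the inward normal. Taking $\Omega=\Gamma^n$, we find that $x\leadsto x'$ for every $x'\in Z\cap\Gamma^n$.

Hence the probability $\pi(x)$ that all errors tend to zero is bounded away from zero on compact subsets of $\overline\Gamma^{\,n}\setminus Z$. If the errors do not tend to zero, the path visits one such compact set at arbitrarily large times. On the same event, L\'evy's law gives $\pi(X(t))\to0$ almost surely. So this event has probability zero.
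\end{proof}

\section{Systems of Equations on the Torus}

The method also gives a decentralized way of solving general systems of equations. Let $m\ge2$ and let $e:\mathbb T^m\to\R^m$ be smooth. The $k$th controller moves the coordinate $x_k$ and observes only the number $|e_k(x)|$. Consider
\begin{equation}\label{eq:torus}
dX_k=|e_k(X)|^{p(k)}\,dW_k,\qquad k=1,\dots,m.
\end{equation}

\begin{assumption}\label{as:torus}
The leading principal minors of the Jacobian of $e$ are nonzero at every zero of $e$. Zero is a regular value of each $e_k$ and of each pair $(e_k,e_l)$ with $k\neq l$. No $e_k$ vanishes on a segment of positive length parallel to a coordinate axis.
\end{assumption}

This assumption holds for a residual set of smooth maps, by Thom's jet transversality theorem. Indeed, the vanishing of $e$ together with one minor is a condition of codimension $m+1$ on jets. So is the vanishing of $e_k$ together with its first $m$ derivatives along one axis.

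\begin{theorem}\label{thm:torus}
Suppose that Assumption~\ref{as:torus} holds and that $e$ has a zero. Then $e^{-1}(0)$ is asymptotically stable in the large for \eqref{eq:torus}, and $|e(X(t))|=O(t^{-\gamma})$ almost surely.
\end{theorem}

\begin{proof}
Lift the equation to $\R^m$. Theorem~\ref{thm:local} applies at each zero, with $A_k=\partial_k$, $a=0$ and $u=0$. Let $\Sigma$ be the union of the hypersurfaces $\{e_k=0\}$. Segments that avoid $\Sigma$ are free. If $e(x)\ne0$, then $e_j(x)\ne0$ for some $j$, and short segments from $x$ along the $j$th axis are free. On this line each $e_k$ has a nowhere dense zero set, so one of these segments ends outside $\Sigma$.

For $j\ne k$, the points with $\partial_je_k\ne0$ are dense in $\{e_k=0\}$, since otherwise that hypersurface would contain a segment parallel to the $j$th axis. At those of these points that lie on no other hypersurface, the $j$th axis provides a free transversal crossing. By Lemma~\ref{lem:access}(b), a zero is accessible from every point. The last step in the proof of Theorem~\ref{thm:main} now applies, with $\mathcal K=\mathbb T^m$.
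\end{proof}

\section{An Example}

Consider the graph with two cycles studied in \cite{belabbas}. Its edges are
\[
(1,2),\quad(1,4),\quad(2,3),\quad(3,1),\quad(4,3).
\]
It is rigid and strongly connected, and no agent follows more than two others. Take all five edges to be primary, with labels $1,2,3,5,7$. For generic targets, Theorem~\ref{thm:main} gives almost sure convergence from every initial condition, including collinear ones and those in which agents coincide.

The example also shows which information the agents lack. Place $x_1=(0,0)$, $x_2=(1,0)$, $x_4=(0,1)$ and $x_3=(s,s)$ with $s\ne0$. For the matrix $K$ of Lemma~\ref{lem:minors}, elimination gives
\[
\det K=1-\frac{(s-1)(2s-1)}{2s^2-2s+1}=\frac{s}{2s^2-2s+1}.
\]
The determinant is positive for $s=1,2$ and negative for $s=-1$. Agent $1$ has the same data in all three cases. Up to a rotation of its own frame, agent $3$ has the same data for $s=1$ and $s=-1$, and each of the agents $2$ and $4$ has the same data for $s=2$ and $s=-1$. Thus no single agent can infer the sign of the determinant, which is the sign that constrains the choice of stabilizing deterministic gains. The law \eqref{eq:law} does not need it.

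\section{Conclusion}

One memoryless stochastic law stabilizes all generic persistent formations in the plane locally, and it does so in the large exactly when the target is completable. Noise can therefore compensate for missing information, as well as for the topology of the state space.

These are asymptotic statements, and we do not claim that the law is efficient. Consecutive exponents are very close, so the neighborhood on which \eqref{eq:lyap} is proved shrinks very rapidly as the number of agents grows. We have no useful bound on the time needed to reach it, and the metastability observed in \cite{source} should be expected here too. We have also assumed exact measurements and ignored collisions.

Theorem~\ref{thm:local} holds in any dimension, whereas Lemma~\ref{lem:minors} is specific to the plane. A three-dimensional version of that lemma is the main missing step for spatial formations. It would also be interesting to know whether noise can stabilize rigid, strongly connected formations that violate Assumption~\ref{as:graph}.

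\end{document}
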